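# Collapse of Path-Specific Fairness Corrections under Response and Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best predictor with no unfair path-specific effect has a closed form, and it becomes cheaper as overlap between groups weakens. We ask whether this predictor preserves overlap once individuals respond to it and it is retrained. We study a logit response in the permissible mediators. For continuous mediators, a stable fair predictor exists if and only if the unfair effect is at most an explicit threshold, and we derive that predictor in closed form. Above the threshold, with a constant propensity score or with covariate-conditional constraints, retraining drives the correction to zero. Both the predictions and the population return to their unregulated state, although the constraint holds exactly in every round. The threshold is zero when the mediator density ratio is unbounded, and Gaussian mediators collapse in one round. Also requiring the predictor to preserve the permissible effect removes the instability.

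## 1 Introduction

Systems used in hiring, lending and admissions are retrained on data from people who adapted to earlier versions. A fairness correction changes which choices are rewarded, so it also changes the data from which the next correction is computed.

This matters for fairness defined by path-specific effects (Nabi and Shpitser, 2018). Nabi and Benkeser (2024) showed that the optimal correction under squared error is proportional to the gradient of the constraint, which contains a ratio of mediator densities. They observed a "blessing of positivity violations": under weak overlap, the constraint can be met by changing a few predictions drastically. Their analysis takes overlap as given. But a person can often avoid a large penalty by choosing a different value of a mediator, such as a field of study, and doing so weakens overlap. We therefore ask: *does the optimal fair predictor create the positivity violation that makes it cheap?*

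Feedback of this kind is studied as performative prediction (Perdomo et al., 2020). The closest work is by Hu and Zhang (2022), who retrain parametric predictors with path-specific penalties and give a sufficient condition for convergence. Hashimoto et al. (2018) study the instability of risk minimization under user attrition, and Jin et al. (2024) give examples in which fairness mechanisms disrupt convergence. Mishler and Dalmasso (2022) and Kichutkin and Marx (2026) show how a change in the population can make a fair predictor violate its constraint. In our setting the constraint is never violated. Yang et al. (2026) show that averaged causal constraints can be evaded in a fixed population by cancellation across strata. The failure studied here needs no strata, and it persists under stratified constraints.

We make three contributions. *(i) An exact stability threshold:* For arbitrary covariates and unrestricted predictors, we give a necessary and sufficient condition for a stable fair predictor to exist, and we find it in closed form. *(ii) Behavior beyond the threshold:* We determine where retraining goes in regimes that contraction arguments do not cover. The main tools are a new Lyapunov function and a comparison principle. *(iii) A correction that lasts:* We show that one additional constraint makes the optimal correction immune to the feedback.

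Section 2 describes the model. Section 3 gives the closed-form equilibrium, and Section 4 explains the mechanism. Section 5 treats long-run behavior, Section 6 works through an example, and Section 7 discusses limitations. Proofs are in the appendix.

## 2 Repeated learning under causal fairness constraints

### 2.1 The fair optimal predictor

The variables, in causal order, are covariates $X$, a binary sensitive attribute $S$, three blocks of mediators $V,M,L$, and an outcome $Y$. Any of $X,V,L$ may be empty. Write $C=(X,V)$, and call a value of $C$ a *stratum*. Paths that begin with an edge from $S$ into $M$ are permissible, and all other paths from $S$ to $Y$ are unfair. This covers the natural direct effect and both path sets $\rho_1,\rho_2$ of Nabi and Benkeser (2024).

Let $\pi(s\mid x)$ be the propensity score. Let $f(m\mid c)$ and $g(m\mid c)$ be the densities of $M$ given $C=c$ in the groups $S=1$ and $S=0$, respectively. The edge g-formula (Shpitser and Tchetgen Tchetgen, 2016) gives the unfair effect of a predictor $\psi$ as

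$$
\Theta_P(\psi)=\sum_{s=0}^1(2s-1)\int\psi(s,c,m,l)\,P(dl\mid s,c,m)\,g(m\mid c)\,dm\,P(dv\mid s,x)\,P(dx). \tag{1}
$$

Here $dm$ is any dominating measure. Let $\psi_0$ be the regression of $Y$ on the other variables. We assume that $\theta=\Theta_P(\psi_0)$ is finite and positive, and that higher predictions are desirable. Thus $S=0$ is the disadvantaged group. Define

$$
Q(dc,dm)=P(dx)P(dv\mid 1,x)\,g(m\mid c)\,dm,\qquad w=\frac1{\pi(1\mid x)},\qquad \kappa=\mathbb E\frac1{\pi(0\mid X)},
$$

and write $Qh=\int h\,dQ$. Then $\Theta_P(h)=\mathbb E_P[Dh]$, where the gradient $D$ equals $d=wg/f$ on $S=1$ and $-1/\pi(0\mid x)$ on $S=0$. Its second moment is $\sigma^2=\kappa+Qd$. When $\sigma^2<\infty$, the minimizer of the excess risk $\mathbb E_P(\psi-\psi_0)^2$ subject to $\Theta_P(\psi)=0$ is

$$
\psi^*=\psi_0-\lambda D,\qquad \lambda=\theta/\sigma^2 \tag{2}
$$

(Nabi and Benkeser, 2024, Lemma 3 and Theorem 4). We call $a=\lambda d$ the *penalty* on the group $S=1$.

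We also use $\bar D=(2S-1)/\pi(S\mid X)$ and $\tau^2=\mathbb E\bar D^2=\kappa+Qw$. The total effect of $S$ on a predictor $\psi$ is $\mathbb E_P[\bar D\psi]$.

### 2.2 A model of response and retraining

Let $P_0$, with mediator density $f_0$, be the population under the unconstrained predictor. Suppose that individuals choose $M$ by a logit rule (McFadden, 1974), with utility equal to $\beta>0$ times their expected prediction, minus an arbitrary cost. A penalty $a(c,m)$ then multiplies the choice density by $e^{-\beta a}$, up to normalization. The correction for $S=0$ does not depend on $m$, so that group's choices do not change. All other mechanisms, including $\psi_0$, stay fixed.

In round $t\geq0$ the learner applies (2) to the current population $P_t$. This gives $\psi_t^*$, together with $D_t,d_t,\sigma_t^2,\lambda_t$ and $a_t$. The next population has

$$
f_{t+1}=f_0e^{-\beta a_t}/N_t,\qquad N_t(c)=\int f_0e^{-\beta a_t}\,dm. \tag{3}
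$$

The learner knows $P_t$ exactly, so estimation error plays no role.

Put $r=g/f_0$. Let $\bar r(c)$ be its essential supremum in stratum $c$, and let $\bar d$ be the essential supremum of $d_0=wr$. We use the following regularity conditions.

- **(R1)** $0<\pi<1$, the densities $f_0$ and $g$ are positive on the same set, and $\sigma_0^2<\infty$.
- **(R2)** For some $\delta>0$, the total variation distance between $f_0(\cdot\mid c)$ and $g(\cdot\mid c)$ is at least $2\delta$ in every stratum.
- **(R3)** In every stratum, the distribution of $r$ has no atoms.

Condition (R2) says that $S$ affects $M$, and it allows discrete mediators. Condition (R3) requires a continuous mediator.

**Lemma 1 (Retraining recursion).** *Assume (R1). While $\sigma_t^2<\infty$, we have $\Theta_{P_s}(\psi_t^*)=0$ for every round $s$, and*

$$
d_{t+1}=d_0N_te^{\beta a_t},\qquad a_tf_t=\lambda_twg,\qquad \kappa\lambda_t+Qa_t=\theta. \tag{4}
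$$

*Under $P_t$, the correction has excess risk $\theta\lambda_t$ and mean absolute size $2\lambda_t$, and it lowers the total effect by $\tau^2\lambda_t$. If $\sigma_t^2=\infty$, the infimum of the excess risk over fair predictors is zero and is not attained.*

Thus $\lambda_t$ measures how much of the correction the population actually receives.

**Definition 2 (Collapse and stability).** Retraining *collapses* if $\lambda_t\to0$, or if $\sigma_t^2=\infty$ for some $t$. In the latter case it stops, and we set $\lambda_s=0$ for $s\ge t$. An *equilibrium* is a positive fixed point of the map $a_t\mapsto a_{t+1}$. It is *stable* if it is bounded and the derivative of this map, with respect to $L^\infty(Q)$ perturbations of $\log a$, has spectral radius at most one.

## 3 Closed-form solutions for fair equilibrium predictions

Let $T:[0,1/e]\to[0,1]$ be the inverse of $y\mapsto ye^{-y}$. This is the tree function, a version of Lambert's $W$ (Corless et al., 1996). For $0\le u\le\bar u(c):=1/\{e\bar r(c)\}$, define

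$$
\Gamma_c(u)=\frac{u}{\int f_0\,e^{-T(ur)}\,dm},\qquad \Lambda=\frac1\beta\operatorname*{ess\,inf}_c\frac{\Gamma_c(\bar u(c))}{w(c)} .
$$

The function $\Gamma_c$ is continuous and strictly increasing, with $u\le\Gamma_c(u)\le eu$. For $0\le\lambda\le\Lambda$, set

$$
a^\lambda(c,m)=\beta^{-1}\,T\big(\Gamma_c^{-1}(\beta\lambda w(c))\,r(c,m)\big).
$$

The threshold is

$$
\theta^\dagger=\kappa\Lambda+Qa^\Lambda. \tag{5}
$$

It depends on $\beta$ and on the law of $(C,S,M)$, but not on the outcome.

**Theorem 3 (Stable fair predictors).** *Assume (R1) and (R3).*

*(a) At every bounded equilibrium $a$, the spectral radius is exactly $\beta\|a\|_\infty$.*

*(b) A stable equilibrium exists if and only if $\theta\le\theta^\dagger$. It is unique and equals $a_\infty=a^{\lambda_\infty}$, where $\lambda_\infty$ is the unique solution of $\kappa\lambda+Qa^\lambda=\theta$. The corresponding predictor is*

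$$
\psi^*_\infty=\psi_0-S\,a_\infty+(1-S)\,\lambda_\infty/\pi(0\mid X).
$$

*If $\theta<\theta^\dagger$, the spectral radius is strictly less than one.*

*(c) If $\bar d=\infty$, then $\theta^\dagger=0$. Otherwise $e^{-1}\le\beta\theta^\dagger\bar d/\sigma_0^2\le e$.*

The largest penalty in the first round is $\theta\bar d/\sigma_0^2$. Part (c) therefore gives a check that needs only the static solution. A stable predictor exists if this penalty is at most $1/(e\beta)$, and none exists if it exceeds $e/\beta$.

## 4 Intuition behind the threshold

Consider the identity $a_tf_t=\lambda_twg$. Its left side is the total penalty collected from members of the group $S=1$ who choose $m$. For a given $\lambda_t$, its right side does not depend on how many of them there are. The optimal correction therefore acts as a fixed charge on each mediator value, shared among the people who choose it. When some leave, the penalty on the rest rises, and more leave.

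A penalty $a$ retains a share proportional to $e^{-\beta a}$, so the amount it collects is proportional to $ae^{-\beta a}$. This peaks at $a=1/\beta$. By Theorem 3, an equilibrium is stable exactly when no mediator value is past the peak. The threshold $\theta^\dagger$ is the largest effect that can be removed under this restriction.

Past the peak, a mediator value empties and its density ratio grows. Formula (2) then moves still more of the correction onto it. The constraint does not register that the value has been abandoned, because (1) weights it by $g$ and not by $f_t$.

## 5 Long-run behavior of fair optimal predictions

### 5.1 Arbitrary propensity scores

**Theorem 4 (Erosion and collapse).** *Assume (R1) and (R2).*

*(a) For every $t\ge1$,*

$$
\lambda_t\le\min\Big[\lambda_0,\ \theta\delta^{-2}\exp\{-\delta\beta\theta/(1+\kappa)\}\Big].
$$

*(b) Either $\inf_t\lambda_t>0$ or retraining collapses. If it collapses without stopping, then $\psi_t^*\to\psi_0$ in $P_0$-probability and $P_t\to P_0$ in total variation.*

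*(c) If $\theta\le\theta^\dagger/e$, retraining does not collapse.*

*(d) If $\bar d=\infty$, retraining collapses for all $\beta,\theta>0$. If $\bar d<\infty$ and (R3) holds, it collapses whenever $\beta\theta>1+\kappa$ and $\exp\{\delta\beta\theta/(1+\kappa)\}\ge e\beta\theta\bar d/\delta^2$.*

*(e) Suppose that (R3) holds, retraining does not collapse, and $a_{t+1}/a_t\to1$ in $Q$-probability. Then $\theta\le\theta^\dagger$, $\lambda_t\to\lambda_\infty$, and $a_t\to a_\infty$ in $L^1(Q)$.*

Part (a) covers binary mediators. In the static problem, the correction people receive is proportional to the unfair effect. After one response and one retraining, it is exponentially small in that effect. Part (b) says that collapse restores the unregulated predictions and population, although every $\psi_t^*$ satisfies the constraint in every population.

**Remark 5.** Suppose that $M$ given $(S,C)$ is normal with unit variance and mean $\mu(C)+\gamma S$, where $\gamma\neq0$. Then $r$ is lognormal in each stratum, and

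$$
Qd_1=Q[d_0N_0e^{\beta\lambda_0wr}]=\infty .
$$

After one response, however weak, fairness has price zero and no optimal fair predictor exists.

### 5.2 Constant propensity scores and conditional constraints

When $S$ is independent of the covariates, retraining must either converge or collapse.

**Theorem 6 (Convergence or collapse).** *Assume (R1)–(R3), and suppose that $\pi(1\mid X)$ is constant. Then exactly one of the following holds:*

1. *$\theta\le\theta^\dagger$, $\lambda_t\to\lambda_\infty>0$, and $a_t\to a_\infty$ in $L^1(Q)$;*
2. *retraining collapses.*

*In particular, retraining collapses whenever $\theta>\theta^\dagger$. If $C$ is empty, the first alternative holds if and only if $\theta\le\theta^\dagger$, and $\theta^\dagger\le1/\{\beta\pi(0)\}$.*

For empty $C$ and bounded $r$, the transition is discontinuous. The limit of $\lambda_t$ increases with $\theta$ up to $\Lambda>0$ and then drops to zero. The final bound holds however weakly $M$ depends on $S$, and even if $M$ has no effect on $Y$.

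Entropy-based Lyapunov functions are standard for logit dynamics in potential games (Hofbauer and Sandholm, 2007). Here the learner minimizes squared penalties while individuals respond to the penalties themselves. The proof instead combines two relative entropies through an exponential factor; see (9).

Nabi and Benkeser (2024) suggest covariate-conditional constraints as a way to limit the concentration of the correction. Such constraints have the same transition, with no restriction on the propensity score.

**Corollary 7 (Conditional constraints).** *Assume (R1) and (R3), with $V$ empty. Suppose that the learner imposes the constraint conditionally on each value of $X$. Let $\theta(x)$ and $\theta^\dagger(x)$ be computed from $P_0(\cdot\mid X=x)$. For almost every $x$ with $\theta(x)>0$, retraining in stratum $x$ converges to the stable equilibrium if $\theta(x)\le\theta^\dagger(x)$, and collapses otherwise. Moreover, $\theta^\dagger(x)\le1/\{\beta\pi(0\mid x)\}$.*

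### 5.3 A correction that does not erode

Define the *permissible effect* of a predictor as its total effect minus its unfair effect. Requiring permissible effects to match those of the outcome is the idea behind causal predictive parity (Plečko and Bareinboim, 2024). That requirement also removes the feedback.

**Theorem 8 (Preserving the permissible effect).** *Assume (R1), and let $P$ differ from $P_0$ only in $f$. Among predictors with $\Theta_P(\psi)=0$ and the same permissible effect as $\psi_0$, the excess risk under $P$ is uniquely minimized by*

$$
\psi^\circ=\psi_0-\theta\bar D/\tau^2 .
$$

*This predictor does not depend on $f$ and induces no response. It has excess risk $\theta^2/\tau^2$ and lowers the total effect by exactly $\theta$.*

The protection multiplies the first-round excess risk by $\sigma_0^2/\tau^2$. Computing the direction $\bar D$ requires no mediator densities.

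## 6 A worked example

Let $C$ and $L$ be empty, and let $\pi=1/2$ and $\psi_0=\theta S$. Take $f_0(m)=1$ and $g(m)=2m$ on $(0,1)$. The mediator is irrelevant to the outcome. Here $w=\kappa=2$, $\tau^2=4$ and $\sigma_0^2=14/3$. The gap between the groups' mean predictions in round $t$ is $\theta-4\lambda_t$.

At the threshold, $\beta a^\Lambda=T(m/e)$. The substitution $m=se^{1-s}$ gives

$$
\int_0^1e^{-T(m/e)}\,dm=\frac{e+e^{-1}}4,\qquad\int_0^12m\,T(m/e)\,dm=\frac{9-e^2}4 .
$$

Hence $\beta\Lambda=1/(e^2+1)$, and

$$
\beta\theta^\dagger=\frac{9-e^2}{4}+\frac{2}{e^2+1}\approx0.641 .
$$

| Predictor | Unfair effect | Gap in mean predictions |
|---|---|---|
| Unconstrained | $\theta$ | $\theta$ |
| Fair optimal, first round | $0$ | $\theta/7$ |
| Retrained, $\theta=\theta^\dagger$ | $0$ | tends to about $0.26\,\theta$ |
| Retrained, $\theta>\theta^\dagger$ | $0$ | tends to $\theta$ |
| $\psi^\circ$, every round | $0$ | $0$ |

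## 7 Discussion

Optimal fair prediction can itself produce the weak overlap that makes it cheap. This happens with a correct causal graph, exact nuisance functions, and a learner who simply repeats the prescribed optimization. An audit of the unfair effect would not reveal it. Tracking $\lambda_t$ or the permissible effect would.

Two ranges remain unresolved. First, take a marginal constraint with a varying propensity score, and let $\theta$ lie between $\theta^\dagger$ and the bound in Theorem 4(d). We have shown that no stable equilibrium exists there and that a trajectory can settle only by collapsing, but we have not excluded persistent oscillation. Second, with several strata and $\theta^\dagger/e<\theta\le\theta^\dagger$, a stable equilibrium exists, but we have not determined whether retraining from $P_0$ reaches it.

The results concern squared error, logit response, and a disadvantaged reference group. Under cross-entropy, predictions are confined to the unit interval, which limits the penalties and calls for a separate analysis. Other response rules and finite-sample retraining are also left open.

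## References

R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth. On the Lambert W function. *Advances in Computational Mathematics*, 5, 1996.

T. Hashimoto, M. Srivastava, H. Namkoong, and P. Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018.

J. Hofbauer and W. H. Sandholm. Evolution in games with randomly disturbed payoffs. *Journal of Economic Theory*, 132, 2007.

Y. Hu and L. Zhang. Achieving long-term fairness in sequential decision making. *AAAI*, 2022.

K. Jin, T. Xie, Y. Liu, and X. Zhang. Addressing polarization and unfairness in performative prediction. arXiv:2406.16756, 2024.

A. Kichutkin and A. Marx. Causal fairness under distribution shifts: Invariance classes. arXiv:2612.18836, 2026.

D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

A. Mishler and N. Dalmasso. Fair when trained, unfair when deployed. arXiv:2202.05049, 2022.

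R. Nabi and D. Benkeser. Fair risk minimization under causal path-specific effect constraints. arXiv:2408.01630, 2024.

R. Nabi and I. Shpitser. Fair inference on outcomes. *AAAI*, 2018.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

D. Plečko and E. Bareinboim. Reconciling predictive and statistical parity: A causal approach. *AAAI*, 2024.

I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44, 2016.

Z. Yang, S. Xiao, and B. Mazaheri. Masking causality and conditional dependence. arXiv:2603.06984, 2026.

# APPENDIX

## A Proofs

Multiplying $a_t,\lambda_t,\theta,\Lambda$ and $\theta^\dagger$ by $\beta$ reduces everything to $\beta=1$, which we assume throughout.

### A.1 Lemma 1 and preliminary facts

Formula (1) does not involve $f$. Hence $\Theta_{P_t}$, $\theta$, $Q$, $w$ and $\kappa$ are the same in every round, and (4) follows from (2) and (3). The three summaries of the correction follow from

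$$
\mathbb E_{P_t}D_t^2=\sigma_t^2,\qquad \mathbb E_{P_t}|D_t|=2,\qquad \mathbb E_{P_t}[D_t\bar D]=\Theta_{P_t}(\bar D)=\tau^2 .
$$

If $\sigma_t^2=\infty$, let $D^{(n)}=D_t\mathbb I(|D_t|\le n)$. The predictor $\psi_0-\theta D^{(n)}/\mathbb E(D^{(n)})^2$ is fair, and its excess risk $\theta^2/\mathbb E(D^{(n)})^2$ tends to zero. Only $\psi_0$ has zero excess risk, and it is not fair. ∎

We record three facts for later use.

**Monotonicity.** We have $a_0=\lambda_0wr$ and

$$
a_{t+1}=\lambda_{t+1}wN_t\,re^{a_t}. \tag{6}
$$

By induction, within each stratum $a_t$ is a continuous increasing function of $r\in(0,\infty)$. Also, $a_t/r$ and $f_0/f_t$ are nondecreasing in $r$.

**A lower bound on the variance.** Chebyshev's association inequality and $\int f_0^2/f_t\ge1$ give

$$
\int g^2/f_t=\int f_0r^2(f_0/f_t)\ge\int f_0r^2\ge1 .
$$

Hence $Qd_t\ge Qd_0\ge1$, and therefore

$$
\lambda_t\le\lambda_0,\qquad b:=\frac{\theta}{1+\kappa}\le Qa_t\le\theta. \tag{7}
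$$

**An exponential moment.** Assume (R2). Since $\int f_0(1-r)_+=\int(g-f_0)_+\ge2\delta$, the set $\{r\le1-\delta\}$ has $f_0$-mass at least $\delta$. Likewise, $\{r\ge1\}$ has $g$-mass at least $\delta$.

If $r(m')\le1-\delta$ and $r(m)\ge1$, monotonicity gives $a_t(m')\le(1-\delta)a_t(m)$. So $N_t\ge\delta e^{-(1-\delta)a_t(m)}$ for every such $m$. It follows that

$$
d_{t+1}\ge\delta d_0e^{\delta a_t}\ \text{ on }\{r\ge1\},\qquad Qd_{t+1}\ge\delta^2\,Qe^{\delta a_t}. \tag{8}
$$

The second inequality uses $d_0\ge1$ on $\{r\ge1\}$. It also uses that, in each stratum, the $g$-mean of $e^{\delta a_t}$ over this set is at least its overall $g$-mean.

Consequently, if $\inf_t\lambda_t>0$, then $\sup_tQe^{\delta a_t}<\infty$, and $(a_t)$ is uniformly integrable.

### A.2 Theorem 3

**(a)** Let $a=\lambda d$ be a bounded equilibrium, and write $\mathbb E_f$ for conditional expectation given $C$ under $f\propto f_0e^{-a}$. Replace $a$ by $ae^{\varphi}$ and differentiate at $\varphi=0$. The change in the next $\log d$ is $h=a\varphi-\mathbb E_f[a\varphi]$. The change in the next $\log\lambda$ is $-Q[ah]/\theta$. The derivative is therefore

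$$
J\varphi=h-Q[ah]/\theta .
$$

Let $z\in\mathbb C$ satisfy $|z|>\|a\|_\infty$. The equation $z\varphi-J\varphi=y$ holds if and only if there are a bounded function $p(c)$ and a scalar $\ell$ such that $\varphi=(y-p)/(z-a)$ and the function $h=z\varphi-y+\ell$ satisfies

$$
\mathbb E_fh=0,\qquad Q[ah]=\theta\ell .
$$

Put $k=1/(1-a/z)$. This function is bounded and has $\operatorname{Re}k\ge1/2$. We have $h=(k-1)y-kp+\ell$, so the first condition determines $p$ from $\ell$. It gives

$$
h=\ell(1-k/\mathbb E_fk)+h_y,
$$

where $h_y$ is a bounded function determined linearly by $y$. Since $\theta-Qa=\kappa\lambda$, the second condition becomes

$$
\ell\,\{\kappa\lambda+Q[ak/\mathbb E_fk]\}=Q[ah_y].
$$

Because $a>0$, the imaginary part of $k$ has a fixed sign. All values of $k$ and $\mathbb E_fk$ thus lie in one quadrant, so $\operatorname{Re}(k/\mathbb E_fk)\ge0$. The coefficient of $\ell$ is therefore nonzero. Hence $z-J$ is invertible, and the spectral radius is at most $\|a\|_\infty$.

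For the reverse inequality, fix $0<\epsilon<\|a\|_\infty$ and let $B=\{a>\|a\|_\infty-\epsilon\}$. By (R3), conditional quantiles of $r$ split $B$ into three sets $B_1,B_2,B_3$ with equal $f$-mass in each stratum. Choose $(\alpha_1,\alpha_2,\alpha_3)\neq0$ with

$$
\sum_i\alpha_i=0,\qquad\sum_i\alpha_iQ[a\mathbb I_{B_i}]=0 .
$$

The function $\varphi=a^{-1}\sum_i\alpha_i\mathbb I_{B_i}$ satisfies $J\varphi=a\varphi$. Thus $\|J\varphi-\|a\|_\infty\varphi\|_\infty\le\epsilon\|\varphi\|_\infty$. As $\epsilon$ is arbitrary, $\|a\|_\infty$ belongs to the spectrum.

**(b)** By (a), the stable equilibria are those with $a\le1$. By (6), such an equilibrium satisfies $ae^{-a}=u(c)r$, with $u=\lambda w\int f_0e^{-a}$. Equivalently,

$$
u\le\bar u,\qquad a=T(ur),\qquad\Gamma_c(u)=\lambda w .
$$

This says that $\lambda\le\Lambda$ and $a=a^\lambda$. The only remaining requirement for an equilibrium is $\kappa\lambda+Qa^\lambda=\theta$. Its left side increases continuously and strictly from $0$ to $\theta^\dagger$ on $[0,\Lambda]$. This proves the existence criterion and uniqueness.

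Now suppose that $\lambda<\Lambda$. Since $e^{-T(y)}=y/T(y)$, we have $\Gamma_c(u)=\{\int g/T(ur)\}^{-1}$. The function $T(y)/y=e^{T(y)}$ is uniformly continuous and bounded away from zero. So some $s<1$ satisfies $T(sy)\ge(\lambda/\Lambda)T(y)$ for all $y\in[0,1/e]$. Then $\Gamma_c(s\bar u)\ge\lambda w$ in almost every stratum, which gives $\|a^\lambda\|_\infty\le T(s/e)<1$.

**(c)** From $u\le\Gamma_c(u)\le eu$ we obtain $1/(e\bar d)\le\Lambda\le1/\bar d$. In particular, $\theta^\dagger=0$ if $\bar d=\infty$.

Otherwise, let $d^\Lambda=a^\Lambda/\Lambda$. Then $d^\Lambda\le ed_0$, and the association argument in A.1 gives $Qd^\Lambda\ge Qd_0$. Therefore

$$
\Lambda\sigma_0^2\le\theta^\dagger\le e\Lambda\sigma_0^2,
$$

which proves the claim. ∎

### A.3 Theorem 4

**(a)** By (7), (8) and Jensen's inequality,

$$
\lambda_{t+1}\le\theta/Qd_{t+1}\le\theta\delta^{-2}e^{-\delta b}.
$$

The bound $\lambda_t\le\lambda_0$ is in (7).

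**(b)** Suppose that the sequence never stops and $\inf_t\lambda_t=0$. Fix a large $A$, and choose $t$ with $\lambda_{t+1}Ae^A\le b/2$. Let

$$
B=\{d_0>A\}\cup\{a_t>A\},\qquad q=Q(B)\le(Qd_0+\theta)/A .
$$

For every $s$, (6) gives $a_{s+1}\le\lambda_{s+1}d_0e^{a_s}$. In particular, $a_{t+1}\le b/2$ outside $B$.

Suppose that $a_s\le b/2$ outside $B$. By (7), $Q[a_s\mathbb I_B]\ge b/2$. Jensen's inequality and $e^x\ge x^3/6$ yield

$$
Qe^{\delta a_s}\ge qe^{\delta b/(2q)}\ge(\delta b)^3/(48q^2).
$$

By (8), $\lambda_{s+1}\le A_0/A^2$, where $A_0$ does not depend on $A$, $s$ or $t$. Outside $B$ we then have $a_{s+1}\le A_0e^{b/2}/A$, which is at most $b/2$ for large $A$. By induction, $\limsup_s\lambda_s\le A_0/A^2$. Letting $A\to\infty$ gives $\lambda_s\to0$.

Since $Qa_t\le\theta$, the sequence $(a_t)$ is bounded in $Q$-probability. Thus $a_{t+1}\le\lambda_{t+1}d_0e^{a_t}\to0$ in $Q$-probability. The law of $(C,M)$ under $P_0(\cdot\mid S=1)$ is equivalent to $Q$, so $a_t\to0$ in probability under that law too. The correction on $S=0$ also vanishes, and hence $\psi_t^*\to\psi_0$ in $P_0$-probability.

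Finally, $N_t\to1$ and $f_{t+1}/f_0\to1$ in probability. Scheffé's lemma gives $P_t\to P_0$ in total variation.

**(c)** We use a comparison principle. Fix $\lambda\in(0,\Lambda]$, and put $a=a^\lambda$ and $d=a/\lambda$. In each stratum, regard all functions as functions of $r\in(0,\bar r]$. Consider the statement

> $(\mathrm H_t)$: in almost every stratum, $d/d_t$ is largest at $\bar r$.

It holds for $t=0$, since $d/d_0\propto e^a$. Under $(\mathrm H_t)$, let $\mu_t(c)$ be the maximum. The ratio $d/d_t=f_t/f$ is a ratio of probability densities, so $\mu_t\ge1$.

*If $(\mathrm H_t)$ holds and $\lambda\mu_t\ge\lambda_t$, then $a_t\le1$ and $(\mathrm H_{t+1})$ holds.* Indeed, $a/a_t$ is largest at $\bar r$ and is at least one there. Hence $a_t\le a_t(\bar r)\le a(\bar r)\le1$. Both factors of $a-a_t=a(1-a_t/a)$ are largest at $\bar r$ and nonnegative there, and the first is positive everywhere. So $d/d_{t+1}\propto e^{a-a_t}$ is largest at $\bar r$.

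If $\theta\le\theta^\dagger/e$, then A.2(c) and (7) give $\lambda_t\le\lambda_0\le\Lambda$. The comparison applies at every step with $\lambda=\Lambda$. Thus $a_t\le1$, $d_{t+1}\le ed_0$, and $\lambda_{t+1}\ge\lambda_0/e$ for all $t$.

**(d)** Suppose that retraining does not collapse. By (b), $\lambda_t\ge\epsilon>0$ for all $t$.

If $\bar d=\infty$, the set $\{r\ge1,\ \epsilon\delta^2d_0\ge1\}$ has positive $Q$-measure. On this set, (8) gives

$$
\delta a_{t+1}\ge e^{\delta a_t}\ge1+\delta a_t .
$$

This contradicts $Qa_t\le\theta$.

In the second case, (a) gives $\lambda_{t+1}\bar d\le1/e$. Hence $a_t<1$ implies $a_{t+1}<1$, and the sets $\{a_t\ge1\}$ decrease to a set $G$. Take two points of $G$ in one stratum with $r(m)>r(m')$. Since $x-\log x$ increases on $[1,\infty)$, (6) gives

$$
\log\frac{a_{t+1}(m)}{a_{t+1}(m')}\ge\log\frac{r(m)}{r(m')}+\log\frac{a_t(m)}{a_t(m')} .
$$

So $a_t(m)\to\infty$. By (R3), almost every point of $G$ has such a partner $m'$. Fatou's lemma and $Qa_t\le\theta$ then force $Q(G)=0$. Uniform integrability yields $\limsup_tQa_t\le1$, contradicting $Qa_t\ge b>1$.

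**(e)** Put $u_t(c)=\lambda_{t+1}wN_t$. By (6),

$$
\eta_t:=\log(a_{t+1}/a_t)=\log u_t+\log r+a_t-\log a_t .
$$

Draw $C$ from its $Q$-marginal, and then draw $M,M'$ independently from $g(\cdot\mid C)$. On the event that $a_t\ge1$ at both points, monotonicity gives

$$
|\eta_t(M)-\eta_t(M')|\ge|\log r(M)-\log r(M')| .
$$

The left side tends to zero in probability. The right side does not depend on $t$ and is almost surely positive by (R3). The probability of the event therefore tends to zero. By Jensen's inequality, that probability is at least $Q(a_t\ge1)^2$. Thus $Q(a_t\ge1)\to0$.

Every subsequence has a further subsequence along which $\lambda_{t+1}\to\lambda>0$ and, almost surely, $\eta_t\to0$ and eventually $a_t<1$. Fix a stratum in which these last two statements hold almost everywhere. Let $u$ be any limit point of the bounded sequence $u_t(c)$.

Along the corresponding indices, $a_te^{-a_t}=u_tre^{-\eta_t}\to ur$. Hence $ur\le1/e$ and $a_t\to T(ur)$ almost everywhere. Dominated convergence gives

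$$
u=\lambda w\int f_0e^{-T(ur)}\,dm,
$$

that is, $\Gamma_c(u)=\lambda w$. This determines $u$ uniquely. It follows that $\lambda\le\Lambda$ and that $a_{t+1}\to a^\lambda$ almost surely along the subsequence.

By uniform integrability, the convergence also holds in $L^1(Q)$. Passing to the limit in (4) gives $\theta=\kappa\lambda+Qa^\lambda\le\theta^\dagger$, so $\lambda=\lambda_\infty$. The limit does not depend on the subsequence, which completes the proof. ∎

### A.4 Theorem 6

Suppose that retraining does not collapse, so that $\inf_t\lambda_t>0$. We show that $a_{t+1}/a_t\to1$ in probability. The dichotomy then follows from Theorem 4(e).

The weight $w$ is now constant. Put $\alpha=w/(w+\kappa)\in(0,1)$ and $\nu_t=w\lambda_t$, so that $\alpha\kappa\lambda_t=(1-\alpha)\nu_t$. Let $\langle\cdot\rangle$ denote the average over the $Q$-marginal of $C$, and define

$$
H_t=\langle\mathrm{KL}(f_t\|f_0)\rangle,\qquad I_t=\langle\mathrm{KL}(f_t\|f_{t+1})\rangle,\qquad\zeta_t=-\langle\log N_t\rangle,
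$$

$$
K_t=Q\log(f_0/f_t),\qquad\Delta_t=K_{t+1}-K_t,\qquad\xi_t=Q[f_{t+1}/f_t].
$$

Integrate the identity $\log(f_0/f_{t+1})=a_t+\log N_t$ against $g$, $f_t$ and $f_{t+1}$ in turn, and average over strata. Using $a_tf_t=\nu_tg$ and (4), we obtain

$$
K_{t+1}=\theta-\kappa\lambda_t-\zeta_t,\qquad\zeta_t=\nu_t+H_t-I_t,\qquad\zeta_t=H_{t+1}+\nu_t\xi_t .
$$

All these quantities are finite by induction from $H_0=0$, because $0\le H_{t+1}\le\zeta_t\le H_t+\nu_t$.

Define

$$
y_t=1+\alpha(\theta-K_t-H_t),\qquad\mathcal L_t=y_te^{\alpha K_t}. \tag{9}
$$

The first identity, combined with the second and with the third respectively, gives

$$
y_t=1+\nu_t+\alpha\Delta_t-\alpha I_t,\qquad y_{t+1}=1+\nu_t(1-\alpha+\alpha\xi_t). \tag{10}
$$

Consequently,

$$
e^{-\alpha K_t}(\mathcal L_{t+1}-\mathcal L_t)=\big(e^{\alpha\Delta_t}-1-\alpha\Delta_t\big)+\nu_t\big\{e^{\alpha\Delta_t}(1-\alpha+\alpha\xi_t)-1\big\}+\alpha I_t. \tag{11}
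$$

The first and third terms are nonnegative. So is the second, since $\xi_t\ge e^{-\Delta_t}$ by Jensen's inequality and $1-\alpha+\alpha e^{-\Delta_t}\ge e^{-\alpha\Delta_t}$ by convexity. Thus $\mathcal L_t$ is nondecreasing.

The inequality $1+x\le e^x$ gives $\mathcal L_t\le e^{\alpha\theta}$. Also,

$$
K_t=\langle\mathrm{KL}(g\|f_t)\rangle-Q\log r\ge-\log Qr>-\infty .
$$

Each of the three terms in (11) therefore tends to zero. Since $\nu_t$ is bounded away from zero, we obtain $\Delta_t\to0$, $I_t\to0$ and $\xi_t\to1$.

For $x_t=f_{t+1}/f_t$, we have

$$
Q[x_t-1-\log x_t]=\xi_t-1+\Delta_t\to0,
$$

so $x_t\to1$ in probability. By (10), $y_{t+1}$ equals both $1+\nu_t+o(1)$ and $1+\nu_{t+1}+o(1)$. Hence $\lambda_{t+1}/\lambda_t\to1$. It follows that

$$
a_{t+1}/a_t=\lambda_{t+1}/(\lambda_tx_t)\to1
$$

in probability, as required.

Now let $C$ be empty and $\theta\le\theta^\dagger$. Apply the comparison principle of A.3(c) with $\lambda=\lambda_\infty$. The maximum $\mu_t\ge1$ is a single number, so

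$$
\theta/\lambda_\infty=\kappa+Qd\le\mu_t(\kappa+Qd_t)=\mu_t\theta/\lambda_t .
$$

This is the required condition $\lambda_\infty\mu_t\ge\lambda_t$. Thus $a_t\le1$ and $\lambda_{t+1}\ge\lambda_0/e$ for all $t$. Collapse is excluded, so the first alternative holds.

Finally, $\Lambda w=\Gamma(\bar u)\le e\bar u\le1$, because $\bar r\ge1$. Hence $\theta^\dagger\le\kappa/w+1=1/\pi(0)$. ∎

### A.5 Corollary 7

The risk, the constraint and the response all separate over values of $X$. Each stratum is therefore an instance of the model with empty $C$. It satisfies (R1) for almost every $x$. By (R3), $f_0\neq g$ in that stratum, so (R2) holds there for some $\delta(x)>0$. Theorem 6 applies. ∎

### A.6 Theorem 8

Write $h=\psi_0-\psi$. The two constraints are equivalent to

$$
\Theta_P(h)=\theta,\qquad\mathbb E_P[\bar Dh]=\theta .
$$

The law of $(X,S)$ does not depend on $f$, so $\mathbb E_P\bar D^2=\tau^2$. By the Cauchy–Schwarz inequality, the second constraint forces $\mathbb E_Ph^2\ge\theta^2/\tau^2$, with equality only for $h=\theta\bar D/\tau^2$. This choice also meets the first constraint, because $\Theta_P(\bar D)=\tau^2$ by (1). It depends only on $(S,X)$, so it cancels from the choice rule (3) and induces no response. ∎
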